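# Stability of Demand Side Management under Instantaneous Load Billing: The Exact Price Exponent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how steep an energy price can be before selfish consumption scheduling loses its stability. For instantaneous load billing with prices $aL^b+c$, gradient-type distributed algorithms are known to reach the Nash equilibrium (NE) when $b<3+4/(N-1)$, where $N$ is the number of consumers. Above this bound the game need not be monotone, but its NE is still unique. We show that the threshold for local stability, taken over all numbers of consumers and time slots, is an explicit constant $b^\star$ with $4.75\le b^\star<4.8$. Using a complex $\ell^p$ multiplier, we first prove that every regular NE is stable when all exponents are below $b^\star$. We then construct, for every $b>b^\star$, a game with common exponent $b$ whose unique NE is unstable. Finally, we transfer both results to a proximal-point algorithm and an agreement-based algorithm. In the unstable games, arbitrarily small random errors almost surely prevent these algorithms from converging to the NE, whatever the initial schedule.

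## I. Introduction

Load-dependent pricing is a standard way to move electricity demand out of peak hours. Under instantaneous load billing, each consumer pays the current price for the energy used in each time slot. A steeper price discourages peaks more strongly, but it also changes how the consumers react to one another. An energy provider therefore needs to know how steep the price may be if distributed scheduling is to settle at an equilibrium.

Chen, Li, Louie and Vucetic [1] studied this game for prices $a_hL^{b_h}+c_h$. Building on a calculation in [2], they proved strict monotonicity when

$$b_h<3+4/(N-1),\tag{1}$$

and deduced uniqueness of the NE and convergence of three distributed algorithms. Uniqueness was later shown to hold for all smooth, convex, strictly increasing prices [3], [4], extending [5]. The convergence theorem for the projected gradient method in [3], however, still requires strong monotonicity.

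Two recent works are closest to ours. Harks [6] proved that (1) is the exact monotonicity bound, up to its endpoint. For general convex strategy sets, he showed that it is also exact for the local stability of regularized Frank–Wolfe dynamics. On parallel links, by contrast, interior rest points of those dynamics are stable however steep the price is. Ghosh [7] proved that continuous best-response dynamics converge on parallel links with prices $a_hL^b+c_h$ if the $c_h$ coincide, or if the demands coincide and $b\le9$. He also found periodic orbits for user-specific prices.

These results suggest that the stability threshold for the algorithms of [1] is either $3$ for large $N$, or infinite. We show that it is neither. Our contributions are the following.

**(1)** We define a constant $b^\star\in[4.75,4.8)$ and prove that every regular NE is stable if all $b_h<b^\star$. No condition is placed on the numbers of consumers and slots, the coefficients, or the demands. This extends the range (1) for every $N\ge4$ and covers quartic prices.

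**(2)** We prove that $b^\star$ cannot be increased. In particular, quintic prices can destabilize the unique NE, even when all consumers use the same step size.

**(3)** We show that $b^\star$ is also the threshold for local convergence of the proximal-point and agreement-based algorithms of [1].

The proofs adapt two ideas from other fields. One is the sector inequality of Liskevich and Perelmuter for Markov semigroups [8]. The other is the passage from pointwise to coefficientwise positivity of polynomials, due to Pólya [9] and developed for systems by Einsiedler, Mouat and Tuncel [10].

***Notations:*** $\|\cdot\|$ is the Euclidean norm or its operator norm, and $[\,\cdot\,]_{\mathcal Q}$ is the projection onto $\mathcal Q$. We write $i=\sqrt{-1}$, and $\bar u$ for the conjugate of $u$.

Section II recalls the model, and Section III states the threshold. Section IV treats the algorithms, and Section V concludes. All proofs are in the Appendix.

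## II. System Model

### A. Energy Consumption Model

We use the model of [1], with $N$ consumers and $H$ time slots. Consumer $n$ chooses a profile in

$$\mathcal Q_n=\Big\{\mathbf q_n:\ \sum\nolimits_hq_n^h=E_n,\ \ q_n^{h,\min}\le q_n^h\le q_n^{h,\max}\Big\},$$

where $q_n^{h,\min}\ge0$. Setting both bounds to zero makes a slot unavailable to that consumer. Let $\mathcal Q=\prod_n\mathcal Q_n$ and $L_h=\sum_nq_n^h$.

### B. Billing and Equilibrium

The price in slot $h$ is $p_h(L_h)=a_hL_h^{b_h}+c_h$, with $a_h>0$, $b_h\ge1$ and $c_h\ge0$. Consumer $n$ minimizes the bill $\sum_hp_h(L_h)q_n^h$, which is convex in $\mathbf q_n$. Its gradient $\mathbf F_n(\mathbf q_n,\mathbf L)$ has entries

$$F_n^h=p_h(L_h)+p_h'(L_h)q_n^h .$$

We stack these gradients as $\mathbf F(\mathbf q)$. A profile is the NE $\mathbf q^*$ exactly when there are numbers $\ell_n$ such that, whenever $q_n^{h,\min}<q_n^{h,\max}$,

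- $F_n^h=\ell_n$ if $q_n^h$ is strictly between its bounds;
- $F_n^h\ge\ell_n$ at the lower bound, and $F_n^h\le\ell_n$ at the upper bound.

We call the NE *regular* if all $L_h>0$ and the $\ell_n$ can be chosen to make these inequalities strict. This is the usual strict complementarity condition.

## III. Stability Formulation and Analysis

### A. Linearization at the NE

At a regular NE, let $\mathcal S_h$ be the set of consumers strictly between their bounds in slot $h$. Define

$$\mathcal T=\Big\{\mathbf x:\ x_n^h=0\text{ for }n\notin\mathcal S_h,\ \ \sum\nolimits_hx_n^h=0\text{ for all }n\Big\},$$

and let $\mathbf P$ be the orthogonal projection onto $\mathcal T$. The linearization of projected gradient play is $\mathbf A=-\mathbf P\,\mathbf{JF}(\mathbf q^*)|_{\mathcal T}$, where $\mathbf{JF}$ is the Jacobian. We call the NE *stable* if all eigenvalues of $\mathbf A$ have negative real part, and *unstable* if one has positive real part.

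At the NE, put

$$d_h=p_h'(L_h),\qquad z_n^h=1+(b_h-1)q_n^h/L_h .$$

Differentiating $F_n^h$ shows that $\mu$ is an eigenvalue of $\mathbf A$ exactly when there are complex numbers $\lambda_n$ and a nonzero $\mathbf x\in\mathcal T+i\mathcal T$ with

$$\lambda_n=(\mu m_n^h+d_h)x_n^h+z_n^h\nu_h\quad(n\in\mathcal S_h),\qquad \nu_h=d_h\sum\nolimits_nx_n^h,\tag{2}$$

where all $m_n^h=1$. Other positive values of $m_n^h$ describe other adjustment rules.

### B. The Threshold

For $0<r\le1$, let $\tau_r=(1-r)^2/(4r)$ and

$$\Phi(b,r,\rho)=(\rho^{1+r}+b+1)^2-(b\rho^r+\rho)^2-\tau_r(b\rho^r-\rho)^2 .$$

Call $(b,r)$ *admissible* if $\Phi(b,r,\rho)\ge0$ for all $\rho\ge1$, and set

$$b^\star=\max\{b\ge1:\ (b,r)\text{ is admissible for some }r\in(0,1]\}.\tag{3}$$

The choice $r=1$ allows exactly $b\le3$, which is the limit of (1).

**Lemma 1.** The maximum in (3) exists, and $4.75\le b^\star<4.8$. If $(b^\star,r)$ is admissible, then $\tau_r<1$ and $\Phi(b^\star,r,\rho)\ge0$ for all $\rho\ge0$.

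*Proof:* Given in Appendix A.

For real $r$ and complex $u,v$, define $\psi(u)=|u|^{r-1}\bar u$, with $\psi(0)=0$, and

$$R(u,v)=(\psi(u)-\psi(v))(u-v),$$

$$D_b(u,v)=(\psi(u)-\psi(v))(u-bv)+\psi(v)v .$$

**Lemma 2.** Let $(b^\star,r)$ be admissible, and let $\varphi=\arctan\sqrt{\tau_r}<\pi/4$. For all $u,v\in\mathbb C$, the number $R(u,v)$ lies in the closed sector $|\arg\zeta|\le\varphi$, and $\operatorname{Re}[e^{i\varphi}D_{b^\star}(u,v)]\ge0$.

*Proof:* Given in Appendix B. The first assertion is the inequality of [8].

The next two propositions are our main result.

**Proposition 1.** Suppose that the NE is regular and that $b_h<b^\star$ for all $h$. Then, for any positive $m_n^h$, system (2) has no solution with $\mathbf x\ne\mathbf 0$ and $\operatorname{Re}\mu\ge0$. In particular, the NE is stable.

*Proof:* Given in Appendix C.

**Proposition 2.** For every $b>b^\star$, there is a game with $b_h=b$ in all slots whose unique NE is regular and unstable.

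*Proof:* Given in Appendix D.

**Remark 1.** For the 50 consumers simulated in [1], bound (1) is about $3.08$, whereas Proposition 1 allows every exponent below $4.75$. Its proof applies unchanged to all $C^2$ prices with $0\le Lp_h''<(b^\star-1)p_h'$ at the NE, taking $z_n^h=1+q_n^hp_h''/p_h'$. This includes every nonconstant polynomial of degree at most four with nonnegative coefficients.

**Remark 2.** Taking $m_n^h=1/\omega_n$ covers gradient play with arbitrary speeds $\omega_n>0$. Taking $m_n^h=d_h(1+z_n^h)/\omega_n$ covers the linearization on $\mathcal T$ of the best-response dynamics of [7].

**Remark 3.** A circuit analogy explains the gap between $3$ and $b^\star$. Read $\lambda_n$ as a voltage and $x_n^h$ as a current. A slot shared by many small consumers acts as a resistor or an inductor. A slot dominated by one consumer acts as an amplifier when $b>3$, but it gains power only by raising the voltage amplitude. A sustained oscillation must lower that amplitude again, which costs power. The gain first covers this loss at $b^\star$.

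## IV. Distributed Algorithms with and without a Central Unit

The first two algorithms of [1] have the form

$$\begin{aligned}\mathbf q(t+1)&=\big[\mathbf q(t)-\gamma(t)\big(\mathbf G(\mathbf q(t),\mathbf e(t))+\boldsymbol\xi(t)\big)\big]_{\mathcal Q},\\ \mathbf e(t+1)&=\mathbf W\mathbf e(t)+\mathbf B\big(\mathbf q(t+1)-\mathbf q(t)\big).\end{aligned}\tag{4}$$

Here $\|\mathbf W\|<1$, $\mathbf G(\mathbf q,\mathbf 0)=\mathbf F(\mathbf q)$, and $\mathbf G$ is $C^1$ near $(\mathbf q^*,\mathbf 0)$ when the NE is regular. The term $\boldsymbol\xi(t)$ is an evaluation error, which is zero in [1].

*Proximal-point algorithm.* A central unit announces $\mathbf L$. Take $\mathbf e(t)=\mathbf q(t)-\mathbf q(t-1)$, $\mathbf W=\mathbf 0$, $\mathbf B=\mathbf I$ and $\mathbf G=\mathbf F+\theta\mathbf e$, where $\theta$ is the proximal parameter.

*Agreement-based algorithm.* The consumers average their estimates of $\mathbf L/N$ over a connected graph. The weights $w_{n,k}$ chosen in [1] are symmetric and stochastic, and are positive on the edges and the diagonal. Let $\mathbf e_n$ be the estimation error of consumer $n$, so that $\sum_n\mathbf e_n=\mathbf 0$. Then (4) holds with

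$$\mathbf W=(w_{n,k}-1/N)_{n,k}\otimes\mathbf I,\qquad \mathbf B=(\mathbf I-\mathbf 1\mathbf 1^T/N)\otimes\mathbf I,$$

and $\mathbf G_n=\mathbf F_n(\mathbf q_n,\mathbf L+N(\mathbf W\mathbf e)_n)$. Any measurable convention may be used for negative load estimates.

**Proposition 3.** Let the NE be regular. Suppose that $0<\gamma(t)\to0$, $\sum_t\gamma(t)=\infty$, and $\|\boldsymbol\xi(t)\|\le\eta(t)$ for a deterministic sequence $\eta(t)\to0$.

1. If the NE is stable, there are a neighborhood of $(\mathbf q^*,\mathbf 0)$ and a time $t_0$ such that every run visiting the neighborhood after $t_0$ converges to the NE.
2. If the NE is unstable and $\boldsymbol\xi\equiv\mathbf 0$, there is a neighborhood of $(\mathbf q^*,\mathbf 0)$ with the following property. For every sufficiently late starting time, some runs starting arbitrarily close to $(\mathbf q^*,\mathbf 0)$ leave it.
3. If the NE is unstable and the $\boldsymbol\xi(t)$ are independent random vectors with densities, then $\Pr\{\mathbf q(t)\to\mathbf q^*\}=0$ for every initial point.

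*Proof:* Given in Appendix E.

**Remark 4.** The errors in part 3 may be arbitrarily small and may decay arbitrarily fast. The failure cannot be repaired by changing $\theta$, the graph, or the common diminishing step-size sequence.

## V. Conclusions

We have determined the exact price exponent up to which all regular equilibria of the instantaneous load billing game are stable. It lies between $4.75$ and $4.8$, and it governs local convergence both with and without a central unit.

The positive result is local, and we do not settle global convergence for all exponents below $b^\star$. Nonregular equilibria and the gossip algorithm of [1] are not treated. The unstable games may need many consumers and slots, so the threshold for a fixed size can be higher.

## Appendix

### A. Proof of Lemma 1

With $y=\rho^r$,

$$\Phi=(b+1)^2+2\rho y+\rho^2y^2-b^2y^2-\rho^2-\tau_r(by-\rho)^2 .$$

*Lower bound.* For $b=19/4$ and $r=1/4$, this is

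$$f(y)=y^{10}-\tfrac{25}{16}y^8+\tfrac{235}{32}y^5-\tfrac{9025}{256}y^2+\tfrac{529}{16}.$$

We have $f(1.2)>0.043$, $|f'(1.2)|<1.7$, and $f''>78$ on $[1,\infty)$. Hence $f>0.043-1.7^2/156>0$ on that interval, and $(19/4,1/4)$ is admissible.

*Range of $r$.* Let $(b,r)$ be admissible with $b\ge4.75$. Taking $\rho=1$ gives $\tau_r\le(2b+3)/(b-1)^2<1$. In particular, $r>1/6$.

*Upper bound.* Take $\rho=2$. Since $y^2>4^{1/6}>5/4$, the function $\Phi$ decreases in $b$ for $b\ge4.8$. It therefore suffices to show that

$$\Phi(4.8,r,2)=29.64+4y-19.04y^2-\tau_r(4.8y-2)^2<0 .$$

This expression decreases in $y\ge0.98$, and the tangent to $2^r$ at $r=1/4$ gives $y\ge0.983+0.824r$. Thus

$$4r\Phi\le4r(15.18-27.5r-12.9r^2)-Z^2,\qquad Z=(1-r)(2.7184+3.9552r).$$

Using $Z^2\ge5.6Z-7.84$ and then $r^3\ge r^2/2-r/16$, we obtain

$$4r\Phi\le-7.38+53.8r-87.8r^2-51.6r^3\le-7.38+57.1r-113.6r^2 .$$

The last quadratic has negative discriminant, so $\Phi<0$.

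The admissible pairs with $b\ge4.75$ therefore form a nonempty closed subset of $[4.75,4.8]\times[1/6,1]$ that avoids $b=4.8$. So the maximum exists and has the stated bounds.

*The range $\rho\le1$.* Let $b=b^\star$, $0<\rho\le1$ and $s=\rho/y$. Then $\rho\le s\le1$, and

$$\begin{aligned}\frac{\rho\,\partial_\rho\Phi}{2y^2}&=(1+r)(s+\rho^2)-s^2-rb^2+\tau_r(b-s)(s-rb)\\&\le1-r(b^2-2)+b(1-b/6)<-2+\tfrac32<0 .\end{aligned}$$

Hence $\Phi(b,r,\rho)\ge\Phi(b,r,1)\ge0$. The case $\rho=0$ follows by continuity. ∎

### B. Proof of Lemma 2

We first record two identities valid for all real $r$ and $\varphi$. For $w,\zeta\ne0$,

$$\zeta\,\frac{d}{d\epsilon}\psi(w+\epsilon\zeta)\Big|_{\epsilon=0}=|w|^{r-1}|\zeta|^2\Big(\frac{1+r}2+\frac{r-1}2\,\frac{\bar w\zeta}{w\bar\zeta}\Big).\tag{5}$$

Also, $D_b(\rho e^{i\vartheta},1)=\rho^{1+r}+b+1-b\rho^re^{-i\vartheta}-\rho e^{i\vartheta}$. Minimizing over $\vartheta$ gives

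$$\begin{aligned}\min_{|w|=\rho}\operatorname{Re}[e^{i\varphi}D_b(w,1)]={}&(\rho^{1+r}+b+1)\cos\varphi\\&-\sqrt{(b\rho^r+\rho)^2\cos^2\varphi+(b\rho^r-\rho)^2\sin^2\varphi}.\end{aligned}\tag{6}$$

Now take $r$ and $\varphi$ as in the lemma, so that $\sin\varphi=(1-r)/(1+r)$. The bracket in (5) lies on the circle with center $(1+r)/2$ and radius $(1-r)/2$. This circle is contained in the convex sector $|\arg\zeta|\le\varphi$. Integrating (5) along the segment from $v$ to $u$, with $\zeta=u-v$, proves the first assertion. A singularity at the origin is integrable because $r>0$.

By Lemma 1, (6) is nonnegative for $b=b^\star$ and all $\rho\ge0$. The second assertion follows from $D_b(wv,v)=|v|^{1+r}D_b(w,1)$ and $D_b(u,0)=|u|^{1+r}$. ∎

### C. Proof of Proposition 1

Suppose that (2) holds with $\operatorname{Re}\mu\ge0$. By conjugation, we may assume $\operatorname{Im}\mu\ge0$. Take $r$ and $\varphi$ from Lemma 2, and put $u_n^h=d_hx_n^h+z_n^h\nu_h$. All sums below are restricted to $n\in\mathcal S_h$. Since $\sum_hx_n^h=0$,

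$$0=\sum_{n,h}\psi(\lambda_n)x_n^h=\sum_{n,h}\big(\psi(\lambda_n)-\psi(u_n^h)\big)x_n^h+\sum_{n,h}\psi(u_n^h)x_n^h.\tag{7}$$

We apply $\operatorname{Re}[e^{i\varphi}\,\cdot\,]$ to the two sums on the right.

If $\mu=0$, the first sum vanishes. Otherwise its terms equal $R(\lambda_n,u_n^h)/(\mu m_n^h)$. After multiplication by $e^{i\varphi}$, each nonzero term has argument in $[-\pi/2,2\varphi]$, and so has nonnegative real part.

For the second sum, fix $h$ and drop it from the notation. Let $\sigma_n=(z_n-1)/(b^\star-1)$. Then $\sigma_n\ge0$ and $\sum_n\sigma_n\le(b_h-1)/(b^\star-1)<1$. Moreover,

$$d\,x_n=(1-\sigma_n)(u_n-\nu)+\sigma_n(u_n-b^\star\nu),\qquad d\sum\nolimits_nx_n=\nu .$$

It follows that

$$d\sum_n\psi(u_n)x_n=\sum_n(1-\sigma_n)R(u_n,\nu)+\sum_n\sigma_nD_{b^\star}(u_n,\nu)+\Big(1-\sum_n\sigma_n\Big)|\nu|^{1+r}.$$

By Lemma 2, every term has nonnegative real part after multiplication by $e^{i\varphi}$. The last one has positive real part unless $\nu=0$.

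Thus (7) forces $\nu_h=0$ for all $h$. Equation (2) then gives

$$0=\sum_{n,h}\lambda_n\bar x_n^h=\sum_{n,h}(\mu m_n^h+d_h)|x_n^h|^2 .$$

Taking real parts yields $\mathbf x=\mathbf 0$. ∎

### D. Proof of Proposition 2

Fix $b>b^\star$. We prescribe $\mu$ and the $\lambda_n$, solve (2) in each slot, and choose the slots so that $\sum_hx_n^h=0$ for every consumer. Let

$$\mathcal K=\{\zeta:\operatorname{Re}\zeta<0<\operatorname{Im}\zeta\},\qquad \mathcal W=\{2^se^{2\pi is'}:\ s,s'\in\mathbb Q,\ s>0\}.$$

An *ideal block* consists of a type and a ratio $w\in\mathcal W$. When it is placed between $v\ne0$ and $u=wv$, its *responses* at $u$ and $v$ are as follows.

| Type | Response at $u$ | Response at $v$ | Value at $r$ |
|---|---|---|---|
| 1 | $u-v$ | $v-u$ | $R(w,1)$ |
| 2 | $-i(u-v)$ | $-i(v-u)$ | $-iR(w,1)$ |
| 3 | $u-bv$ | $(b+1)v-u$ | $D_b(w,1)$ |

The responses have the form $\alpha u$ and $\beta v$, where $\alpha$ and $\beta$ depend only on the block. The *value* in the last column is $|w|^{1+r}\alpha+\beta$.

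***Step 1: For each $r\in\mathbb R$, some nonnegative combination of values lies in $\mathcal K$.***

Suppose not. By separation of convex cones, there is a $\varphi$ such that $\operatorname{Re}[e^{i\varphi}\zeta]$ is nonnegative on all values and nonpositive on $\mathcal K$. The latter condition lets us take $\varphi\in[0,\pi/2]$. By continuity, the former holds for all $|w|\ge1$.

Types 1 and 2 show that $e^{i\varphi}R(w,1)$ lies in the closed first quadrant. Take $w=1+\epsilon e^{i\vartheta}$ with $|\vartheta|\le\pi/2$, divide by $\epsilon^2$, and let $\epsilon\downarrow0$. By (5), the circle with center $e^{i\varphi}(1+r)/2$ and radius $|1-r|/2$ lies in that quadrant. Therefore

$$(1+r)\cos\varphi\ge|1-r|,\qquad(1+r)\sin\varphi\ge|1-r|.\tag{8}$$

In particular, $r>0$.

Type 3 shows that (6) is nonnegative for $\rho\ge1$. Taking $\rho=1$ gives $\cos\varphi>0$. Taking $w=2$ then gives $(2^r-1)(2-b)+1\ge0$, so $r<1$. By (8), $\tan^2\varphi\ge\tau_r$. Hence (6) shows that $(b,r)$ is admissible, contradicting $b>b^\star$.

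***Step 2: A finite arrangement of ideal blocks.***

The type 3 block with $w=2e^{i\pi/4}$ has $\alpha\in\mathcal K$. The type 1 block with $w=2e^{-i\pi/4}$ has $\beta\in\mathcal K$. So one of these two has its value in $\mathcal K$ whenever $|r|$ is large. Since $\mathcal K$ is open, compactness gives a finite list of blocks, including these two, that suffices in Step 1 for all $r$.

Index this list by $j$. Choose positive integers $k_0$ and $k_j$ with $|w_j|=2^{k_j/k_0}$ and $(w_j/|w_j|)^{k_0}=1$. Define

$$g_j(X,Y)=\alpha_jX^{k_j}+\beta_jY^{k_j}$$

on the segment $X,Y\ge0$, $X+Y=1$. At the interior point with $X/Y=2^{(1+r)/k_0}$, the number $g_j$ is a positive multiple of the value of block $j$ at $r$. At the endpoints it equals $\alpha_j$ or $\beta_j$. Thus, at every point of the segment, some nonnegative combination of the $g_j$ lies in $\mathcal K$.

Since $\mathcal K$ is open and convex, a partition of unity gives continuous $f_j\ge0$ with $\sum_jf_jg_j\in\mathcal K$ on the whole segment. For large $l_0$, this remains true when each $f_j$ is replaced by its Bernstein polynomial of degree $l_0-k_j$. The $f_j$ are now homogeneous with nonnegative coefficients, and $\sum_jf_jg_j$ is homogeneous of degree $l_0$.

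Pólya's theorem [9] states that a real homogeneous polynomial that is positive on this segment has all coefficients positive after multiplication by any sufficiently high power of $X+Y$. Apply it to $-\operatorname{Re}\sum_jf_jg_j$ and $\operatorname{Im}\sum_jf_jg_j$. Absorb the factor into the $f_j$ and increase $l_0$ accordingly.

Let $f_{j,l}\ge0$ be the coefficient of $X^lY^{l_0-k_j-l}$ in $f_j$, taken to be zero for $l$ out of range. We have shown that

$$\sum\nolimits_j(\alpha_jf_{j,l-k_j}+\beta_jf_{j,l})\in\mathcal K,\qquad0\le l\le l_0.\tag{9}$$

Let $\mathcal V=\{2^{l/k_0}e^{2\pi ik/k_0}:0\le l\le l_0,\ 0\le k<k_0\}$, and call $l$ the level of a point. For each $j$ and each $v\in\mathcal V$ of level $l\le l_0-k_j$, place block $j$ between $v$ and $w_jv$ with weight $f_{j,l}$. By (9), the total weighted response at every $u\in\mathcal V$ lies in $u\mathcal K$.

***Step 3: Realizing the blocks by time slots.***

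Let $\mu=i+\epsilon$ with $\epsilon>0$. For each $u\in\mathcal V$, create a class of $M$ consumers with $\lambda_n=u$.

We specify a slot by its set $\mathcal S$ of consumers and its slope $d$. Its loads are

$$q_n=\frac{|\lambda_n|-\rho_{\mathcal S}+M^{-2}}{d}>0\quad(n\in\mathcal S),\qquad\rho_{\mathcal S}=\min_{k\in\mathcal S}|\lambda_k|,\tag{10}$$

and zero for all other consumers. These loads determine the $z_n$, and $\sum_{n\in\mathcal S}z_n=|\mathcal S|+b-1$. The solution of (2) in this slot, with $m_n^h=1$, is

$$\nu=\frac{\sum_{n\in\mathcal S}\lambda_n}{\mu/d+|\mathcal S|+b},\qquad x_n=\frac{\lambda_n-z_n\nu}{\mu+d}.\tag{11}$$

We replace each placed ideal block by the slots described below. The response of these slots at a class is the sum of $x_n^h$ over them for one member $n$. By symmetry, it is the same for all members.

*Types 1 and 2.* Use one slot containing both classes $u$ and $v$. Every share $q_n/L$ is at most $1/M$. As $M\to\infty$, we therefore have $z_n\to1$ and $\nu\to(u+v)/2$, and the responses tend to $\pm(u-v)/(2(\mu+d))$. For type 1, take $d=1/\epsilon$ and multiply the weight by $2/\epsilon$. For type 2, take $d=\epsilon$ and multiply the weight by $2$.

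*Type 3.* Use $M$ slots of slope $d=1/\epsilon$, and multiply the weight by $1/\epsilon$. Each slot contains the whole class $v$ and a different single member of class $u$. Since $|u|>|v|$, (10) shows that this member's share tends to $1$ as $M\to\infty$. Hence its $z_n$ tends to $b$, while $\nu\to v$. By symmetry, the response at $v$ equals the sum of $x_n$ over class $v$ in one slot. The two responses thus tend to

$$\frac{u-bv}{\mu+d}\qquad\text{and}\qquad\frac vd-\frac{u-bv}{\mu+d}.$$

In all three cases, the weighted responses tend to the ideal ones as $M\to\infty$ and then $\epsilon\to0$. Also, $\arg\mu\to\pi/2$. There are finitely many placed blocks, and $\mathcal K$ is open. We can therefore fix $\epsilon$, then $M$, and then nonnegative rational approximations of the weights, so that the total weighted response at each $u\in\mathcal V$ is $-y_uu$ with

$$y_u\ne0,\qquad-\arg\mu<\arg y_u<0.\tag{12}$$

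Let $K$ be a multiple of all the denominators. Take a number of copies of each block's slots equal to $K$ times its weight. Every member of class $u$ then has $\sum_hx_n^h=-Ky_uu$.

***Step 4: Exact balance.***

By (11), a slot used by a single consumer of class $u$ contributes $u/(\mu+(b+1)d)$. It suffices to show that, for all large $K$, each $Ky_u$ is a finite sum of points of

$$\Gamma=\{1/(\mu+s):s>0\}.$$

The arguments of these points fill $(-\arg\mu,0)$. By (12), $y_u$ lies strictly inside the cone spanned by some $\zeta_1,\zeta_2\in\Gamma$.

Since $\Gamma$ is a circular arc, it has two nonparallel tangents. By the inverse function theorem, $\Gamma+\Gamma$ contains a disc. Adding this disc to itself repeatedly, we find that the finite sums contain a disc of radius greater than $|\zeta_1|+|\zeta_2|$. Let $\zeta_0$ be its center.

For large $K$, the number $Ky_u-\zeta_0$ is a nonnegative combination of $\zeta_1$ and $\zeta_2$. Rounding both coefficients down writes $Ky_u$ as a nonnegative integer combination of $\zeta_1,\zeta_2$ plus a point of that disc, as required.

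Fix such a $K$ and give each consumer the corresponding single-consumer slots. Now $\sum_hx_n^h=0$ for every $n$.

***Step 5: The game.***

Let $E_n=\sum_hq_n^h$, with the loads (10). Set all lower bounds to zero. Set $q_n^{h,\max}=E_n+1$ for $n\in\mathcal S_h$, and $q_n^{h,\max}=0$ otherwise. Choose

$$a_h=\frac{d_h}{bL_h^{b-1}},\qquad c_h=\Lambda+\rho_{\mathcal S_h}-M^{-2}-\frac{d_hL_h}{b},$$

where $\Lambda$ is large enough that all $c_h\ge0$.

Then $p_h'(L_h)=d_h$, and $F_n^h=\Lambda+|\lambda_n|$ whenever $n\in\mathcal S_h$. So (10) is a regular NE, and it is unique by [3, Thm. 1]. The vector $\mathbf x$ solves (2) with $\operatorname{Re}\mu=\epsilon>0$, and it is nonzero because $\lambda_n\neq0$. ∎

### E. Proof of Proposition 3

We combine identification of the active constraints, as in [11], with a cone argument. Part 3 is in the spirit of [12].

We work at large times, in a small ball $\mathcal U$ around $(\mathbf q^*,\mathbf 0)$. A superscript $+$ denotes the next iterate. The letter $C$ denotes constants that do not grow when $\mathcal U$ shrinks.

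*Local form of the iteration.* Near $\mathbf q^*$, the polyhedron $\mathcal Q$ coincides with $\mathbf q^*+(\mathcal T\oplus\mathcal C)$ for a closed convex cone $\mathcal C\subset\mathcal T^\perp$. Write $\mathbf q=\mathbf q^*+\mathbf x+\mathbf y$ accordingly. Regularity gives $\mathbf P\mathbf F(\mathbf q^*)=\mathbf 0$. It also gives a $\kappa>0$ such that, on $\mathcal C$,

$$\mathbf F(\mathbf q^*)^T\mathbf y=\sum_{n,h}(F_n^h-\ell_n)y_n^h\ge2\kappa\|\mathbf y\| .$$

We may assume that $\mathbf g=\mathbf G+\boldsymbol\xi$ is within $\kappa$ of $\mathbf F(\mathbf q^*)$. The projection in (4) splits as

$$\mathbf x^+=\mathbf x-\gamma\mathbf P\mathbf g,\qquad\mathbf y^+=[\mathbf y-\gamma\mathbf g]_{\mathcal C}.$$

Since $\|\mathbf y^+\|^2=(\mathbf y-\gamma\mathbf g)^T\mathbf y^+$, we have

$$\|\mathbf y^+\|\le\max\{0,\|\mathbf y\|-\kappa\gamma\}.\tag{13}$$

Put $\Delta=\|\mathbf y\|-\|\mathbf y^+\|$. Either $\mathbf y^+=\mathbf 0$ or $\Delta\ge\kappa\gamma$. In both cases, $\|\mathbf y^+-\mathbf y\|+\gamma\|\mathbf y\|\le C\Delta$. Consequently,

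$$\begin{aligned}\|\mathbf x^+-(\mathbf I+\gamma\mathbf A)\mathbf x\|&\le\gamma\omega\|\mathbf x\|+C\gamma(\|\mathbf e\|+\eta)+C\Delta,\\ \|\mathbf e^+\|&\le\|\mathbf W\|\|\mathbf e\|+C\gamma(\|\mathbf x\|+\|\mathbf e\|+\eta)+C\Delta,\end{aligned}\tag{14}$$

where $\omega\to0$ as $\mathcal U$ shrinks.

*Part 1.* There are an inner-product norm $|\cdot|$ on $\mathcal T$ and a $c>0$ such that $|(\mathbf I+\gamma\mathbf A)\mathbf x|\le(1-c\gamma)|\mathbf x|$ for small $\gamma$. Let $V=|\mathbf x|+\epsilon\|\mathbf e\|+K\|\mathbf y\|$, with $0<\epsilon\le1$. By (14),

$$V^+\le V-(c-C\omega-C\epsilon)\gamma|\mathbf x|-\big(\epsilon(1-\|\mathbf W\|)-C\gamma\big)\|\mathbf e\|-(K-C)\Delta+C\gamma\eta .$$

Choose $\epsilon$ and $\mathcal U$ small, and $K$ large. At large times, $V^+\le(1-c'\gamma)V+C\gamma\eta$ for some $c'>0$. A small sublevel set of $V$ inside $\mathcal U$ is therefore eventually invariant. Within it, $V\to0$ because $\eta\to0$ and $\sum\gamma=\infty$.

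*Parts 2 and 3.* Split $\mathcal T=\mathcal T_u\oplus\mathcal T_s$ according to the eigenvalues with positive and nonpositive real part. There are inner-product norms and a $c>0$ such that, for small $\gamma$, the map $\mathbf I+\gamma\mathbf A$ expands $\mathcal T_u$ by at least $1+3c\gamma$ and $\mathcal T_s$ by at most $1+c\gamma$.

Consider two runs in $\mathcal U$ with $\mathbf y=\mathbf 0$ and the same errors. Since $\mathbf G$ is $C^1$, their difference $(\delta\mathbf x,\delta\mathbf e)$ satisfies (14) with $\eta=\Delta=0$. Put

$$V=|\delta\mathbf x_u|-|\delta\mathbf x_s|-\epsilon\|\delta\mathbf e\| .$$

For small $\epsilon$ and $\mathcal U$, and at large times,

$$V^+-(1+2c\gamma)V\ge(c-C\omega-C\epsilon)\gamma(|\delta\mathbf x_u|+|\delta\mathbf x_s|)+\big(\epsilon(1-\|\mathbf W\|)-C\gamma\big)\|\delta\mathbf e\|\ge0 .$$

Since $\sum\gamma=\infty$, two such runs with $V>0$ cannot both remain in $\mathcal U$.

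For part 2, compare the constant run with a run started at $(\mathbf q^*+\mathbf x,\mathbf 0)$, where $\mathbf x\in\mathcal T_u$ is small and nonzero. By (13), the latter keeps $\mathbf y=\mathbf 0$ while it is in $\mathcal U$. Since $V>0$, it must leave $\mathcal U$.

For part 3, suppose that $\mathbf q(t)\to\mathbf q^*$. Then $\mathbf e(t)\to\mathbf 0$ by (4), and $\mathbf y(t)=\mathbf 0$ eventually by (13). So, for some large $t_1$, the run lies in $\mathcal U$ with $\mathbf y=\mathbf 0$ at all times $t\ge t_1$. Call this event $\mathcal E_{t_1}$.

Fix all errors except $\boldsymbol\xi(t_1)$. Suppose that two values of $\boldsymbol\xi(t_1)$ both produce $\mathcal E_{t_1}$ and differ by a nonzero vector in $\mathcal T_u$. At time $t_1+1$, the two runs have $\mathbf 0\ne\delta\mathbf x\in\mathcal T_u$ and $\delta\mathbf e=\mathbf B\,\delta\mathbf x$. Because $\epsilon$ is small, $V>0$, which is impossible.

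Thus the values of $\boldsymbol\xi(t_1)$ producing $\mathcal E_{t_1}$ meet each line parallel to a fixed nonzero vector of $\mathcal T_u$ at most once. By Fubini's theorem, they form a Lebesgue null set. Independence and the existence of a density give $\Pr\{\mathcal E_{t_1}\}=0$. Taking the countable union over $t_1$ proves part 3. ∎
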